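\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\bs}{\boldsymbol}
\newcommand{\bb}{\mathbb}
\newcommand{\cl}{\mathcal}
\newcommand{\im}{\mathsf{i}}
\newcommand{\sg}{\operatorname{sign}_{\bb C}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\Ph}{\bs\Phi}
\newcommand{\ds}{\delta_\star}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\begin{document}
\title{The Sharp $(\ell_1,\ell_2)$-RIP Threshold and Optimal Error Exponents for Phase-Only Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately the direction of a complex sparse signal can be recovered from phase-only measurements when the only assumption on the sensing matrix is the $(\ell_1,\ell_2)$ Restricted Isometry Property (RIP) with constant $\delta$. The known guarantee, obtained for Projected Back-Projection (PBP), is an error $O(\sqrt\delta)$. We show that recovery is in fact exact whenever $\delta\le\ds=(\pi-2\sqrt2)/(\pi+2\sqrt2)\approx0.0525$. This threshold is sharp, and above it the worst-case error of the best decoder has order $(\delta-\ds)^{1/3}$. For every $\delta<\ds$, a convex program is exact, robust to noise and instance optimal, provided the order of the RIP is a large enough multiple of the sparsity. We also prove that the worst-case error of PBP has order exactly $\delta^{2/3}$. All recovery guarantees are deterministic and uniform.
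\end{abstract}

\section{Introduction}
Phase-only compressive sensing (PO-CS) seeks the direction of an $s$-sparse vector $\bs x_0\in\bb C^n$ from the phases of $m$ linear measurements $\Ph\bs x_0$. It is the complex counterpart of one-bit CS~\cite{JLBB}, and it goes back to the work of Oppenheim and Lim on Fourier phases~\cite{OL}. Boufounos observed numerically that the direction can be recovered perfectly~\cite{Bou}, which is impossible with one-bit measurements.

Feuillen, Davies, Vandendorpe and Jacques~\cite{FDVJ} gave a guarantee that rests on a single property of the matrix. Adapting an argument of Foucart~\cite{Fou}, they showed that if $\Ph$ has the $(\ell_1,\ell_2)$-RIP of order $2s$ with constant $\delta$, and the phases are perturbed by at most $\tau$, then the PBP estimate satisfies
\begin{equation}\label{eq:old}
\|\bs x_0-\hat{\bs x}\|_2\le2\sqrt{5\delta}+4\tau .
\end{equation}
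They left perfect recovery open, and suggested that $\sqrt\delta$ might be improved to $\delta$.

Perfect recovery has since been proved for complex Gaussian matrices. Jacques and Feuillen treated a fixed real signal~\cite{JF}, and Chen and Ng all complex sparse signals simultaneously~\cite{CN}. Chen, Ng and Scarlett obtained robustness and uniform instance optimality from $O(s\log(en/s))$ measurements~\cite{CNS}. These proofs use the distribution of $\Ph$ to establish the classical RIP of a linearized matrix that depends on the signal. Phase transitions are studied in~\cite{CLM}, and uniqueness conditions for unstructured signals in~\cite{CN2}. To our knowledge, no bound better than $O(\sqrt\delta+\tau)$ has been derived from the $(\ell_1,\ell_2)$-RIP alone.

Our main contribution is to show that this property already implies perfect recovery, and to locate the threshold:
\[
\ds:=\frac{\pi-2\sqrt2}{\pi+2\sqrt2}=0.05245\ldots
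\]
Under the hypothesis of~\eqref{eq:old} with $\delta<\ds$, an error of at most $\frac32\tau/(\ds-\delta)$ is achievable. Without noise, the error is at most $5(\delta-\ds)_+^{1/3}$ for every $\delta$ (Sec.~\ref{sec:thr}). A second-order cone program is exact, robust and instance optimal, either at order $2s$ for small $\delta$, or for any $\delta<\ds$ at order $O(s/(\ds-\delta)^2)$ (Sec.~\ref{sec:cvx}). Guarantees of the type proved in~\cite{CNS} therefore hold for all such matrices, including explicit ones (Sec.~\ref{sec:mat}). For PBP itself, we replace $\sqrt\delta$ by $\delta^{2/3}$ (Sec.~\ref{sec:pbp}). Finally, we show that the threshold $\ds$ and the exponents $1/3$ and $2/3$ are optimal (Sec.~\ref{sec:tight}). In particular, the $O(\delta)$ bound suggested in~\cite{FDVJ} does not hold.
\medskip

{\bf Notations and conventions:} We fix $2\le s\le n$ and take $\delta\in(0,1)$. We write $a^*$ for the conjugate of $a$, $\scp{\bs x}{\bs y}=\sum_jx_jy_j^*$, $t_+=\max(t,0)$, and $\bb T=\{a\in\bb C:|a|=1\}$. We set $\sg(a)=a/|a|$ and $\sg(0)=1$. Scalar functions act entrywise on vectors, and $\odot$ is the entrywise product. The vector $\bs u_{\cl S}$ agrees with $\bs u$ on $\cl S$ and vanishes elsewhere, ${\sf H}_s$ keeps $s$ entries of largest modulus, and $\cl U_s$ is the set of $s$-sparse vectors of $\bb C^n$ with unit $\ell_2$-norm. The letters $g,g_1,g_2,\dots$ denote independent circular complex Gaussian variables with $\bb E|g|^2=1$. Thus $\bb E|g|=\kappa:=\sqrt\pi/2$ and $\bb E|g|^3=3\kappa/2$. The constants $C,c>0$ are absolute and may change between occurrences.

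\section{Phase-only sensing model}
Given $\Ph\in\bb C^{m\times n}$ and a unit vector $\bs x_0$, we observe
\begin{equation}\label{eq:model}
\bs z=\sg(\Ph\bs x_0+\bs e)\odot\exp(\im\bs\xi),\qquad \bs e\in\bb C^m,\quad\bs\xi\in\bb R^m,\quad\|\bs\xi\|_\infty\le\tau .
\end{equation}
The model of~\cite{FDVJ} is the case $\bs e=\bs0$ and $\bs x_0\in\cl U_s$. Our only assumption on $\Ph$ is the following.

\begin{definition}
The matrix $\Ph$ has the $(\ell_1,\ell_2)$-RIP of order $k$ with constant $\delta$, abbreviated RIP$(k,\delta)$, if $\big|\|\Ph\bs u\|_1-\|\bs u\|_2\big|\le\delta\|\bs u\|_2$ for all $\bs u\in\bb C^n$ with at most $k$ nonzero entries.
\end{definition}

To each $\bs z\in\bb T^m$ we attach a residual, a real seminorm and a real linear form:
\[
\cl R(\bs u):=\big\|\Ph\bs u-\bs z\odot|\Ph\bs u|\big\|_1,\qquad
L(\bs u):=\|\Im(\bs z^*\odot\Ph\bs u)\|_1,\qquad
\Lambda(\bs u):=\Re\scp{\Ph\bs u}{\bs z}.
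\]
The equations $L(\bs u)=0$ and $\Lambda(\bs u)=1$ form the linearization of PO-CS introduced in~\cite{Bou,JF}. Directly from the definitions,
\begin{equation}\label{eq:basic}
L(\bs u)\le\cl R(\bs u),\qquad \Lambda(\bs u)\ge\|\Ph\bs u\|_1-\cl R(\bs u),\qquad \max\{L(\bs u),|\Lambda(\bs u)|\}\le\|\Ph\bs u\|_1 .
\end{equation}
Since $\big|a-|a|\sg(a+b)\big|\le2|b|$ for $a,b\in\bb C$, the model~\eqref{eq:model} gives, whatever the norm of $\bs x_0$,
\begin{equation}\label{eq:noise}
\cl R(\bs x_0)\le\tau\|\Ph\bs x_0\|_1+2\|\bs e\|_1 .
\end{equation}

We study the minimization of $\cl R$ over $\cl U_s$, and two tractable estimators:
\begin{gather}
\hat{\bs x}={\sf H}_s(\Ph^H\bs z),\tag{PBP}\label{eq:pbp}\\
\hat{\bs x}=\tilde{\bs x}/\|\tilde{\bs x}\|_2,\qquad\tilde{\bs x}\in\arg\min\{L(\bs u)+\lambda\|\bs u\|_1:\ \Lambda(\bs u)=1\}.\tag{CP}\label{eq:cp}
\end{gather}
The parameter $\lambda>0$ will not depend on the noise level. If $\Lambda\equiv0$, we let \eqref{eq:cp} return any unit vector.

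\section{Optimal bound on the PBP reconstruction error}\label{sec:pbp}
The proof of~\eqref{eq:old} works equally well over the reals. To exploit the complex field, we average the RIP over a two-dimensional complex subspace with suitable weights. Put
\[
P:=g_2^*(1-|g_1|^2)+(g_1^*)^2g_2,\qquad\rho:=(|g_1|^2+|g_2|^2)^{1/2}.
\]
The identities involving $P$ will be used in Sec.~\ref{sec:cvx}.

\begin{lemma}\label{lem:gauss}
Let $a,b\in\bb C$ with $r:=(|a|^2+|b|^2)^{1/2}>0$, and let $\gamma=g_1a+g_2b$. Then
\begin{equation}\label{eq:g1}
\bb E|\gamma|=\kappa r,\qquad\bb E\big[|\gamma|g_1g_2^*\big]=\frac{\kappa a^*b}{2r},\qquad\bb E[P\sg(\gamma)]=\frac{\im\kappa a\,\Im(a^*b)}{r^3}.
\end{equation}
Moreover, $\bb EP=0$, $\bb E|P|^2=3$ and, for $t\ge0$,
\begin{equation}\label{eq:g2}
\bb E\frac{Pg_1}\rho=0,\qquad\bb E\frac{Pg_2}\rho=\frac\kappa8,\qquad
M(t):=\frac1\kappa\bb E\sqrt{|g_1|^2+t^2|g_2|^2}=1+\frac{t^2}{1+t}.
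\end{equation}
\end{lemma}
\begin{proof}
By homogeneity, take $r=1$. By unitary invariance, $g_1=a^*\gamma-b\gamma'$ and $g_2=b^*\gamma+a\gamma'$, where $\gamma,\gamma'$ are independent copies of $g$. Averaging over $\gamma'$ gives
\begin{align*}
\bb E[g_1g_2^*\mid\gamma]&=a^*b(|\gamma|^2-1),&\bb E[|g_1|^2g_2^*\mid\gamma]&=b\gamma^*\big(1+|a|^2(|\gamma|^2-2)\big),\\
\bb E[g_2^*\mid\gamma]&=b\gamma^*,&\bb E[(g_1^*)^2g_2\mid\gamma]&=a^2b^*\gamma^*(|\gamma|^2-2).
\end{align*}
Hence $\bb E[P\mid\gamma]=2\im a\,\Im(a^*b)\gamma^*(2-|\gamma|^2)$, and~\eqref{eq:g1} follows from $\bb E|\gamma|^3=3\kappa/2$.

The two terms of $P$ are odd in $g_2$ and orthogonal, with second moments $1$ and $2$. This gives $\bb EP=\bb E[Pg_1/\rho]=0$ and $\bb E|P|^2=3$. The variable $U=|g_1|^2/\rho^2$ is uniform on $[0,1]$ and independent of $\rho$, with $\bb E\rho=3\kappa/2$ and $\bb E\rho^3=15\kappa/4$. Thus $\bb E[Pg_2/\rho]=\bb E[\rho(1-U)-\rho^3U(1-U)]=\kappa/8$. Likewise, $M(t)=\frac32\int_0^1(u+t^2(1-u))^{1/2}du$, which has the stated value.
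\end{proof}

The next lemma sharpens~\cite[Lemma 1]{FDVJ}. We set
\[
\omega(\delta):=\min\{\sqrt{5\delta},\,10\,\delta^{2/3}\}.
\]

\begin{lemma}\label{lem:bp}
Let $\Ph$ have the RIP$(k,\delta)$ and let $\bs x$ be a unit vector supported in $\cl S$, with $|\cl S|\le k$. If $\bs z\in\bb T^m$ satisfies $\Ph\bs x=\bs z\odot|\Ph\bs x|$, then $\|(\Ph^H\bs z)_{\cl S}-\bs x\|_2\le\omega(\delta)$.
\end{lemma}
\begin{proof}
Let $\bs q=(\Ph^H\bs z)_{\cl S}$. By duality $\|\bs q\|_2\le1+\delta$, and $\scp{\bs x}{\bs q}=\|\Ph\bs x\|_1\in[1-\delta,1+\delta]$. Therefore $\|\bs q-\bs x\|_2^2\le4\delta+\delta^2\le5\delta$, as in~\cite{Fou,FDVJ}. This settles the case $\delta\ge20^{-3}$, so assume $t:=\delta^{1/3}\le1/20$.

The component of $\bs q-\bs x$ along $\bs x$ has modulus at most $\delta\le0.05\,\delta^{2/3}$. It thus suffices to show that $|\scp{\Ph\bs y}{\bs z}|\le9.9\,\delta^{2/3}$ for every unit $\bs y$ supported in $\cl S$ with $\scp{\bs x}{\bs y}=0$. Let $\bs a=\Ph\bs x$ and $\bs b=\Ph\bs y$, discard the indices where both vanish, and define
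\[
G(r):=\sum_i\sqrt{|a_i|^2+r^2|b_i|^2}\quad(r\ge0),\qquad\Gamma(r):=\sum_i\frac{r\,a_i^*b_i}{\sqrt{|a_i|^2+r^2|b_i|^2}}\quad(r>0).
\]
With $\bs u=g_1\bs x+rg_2\bs y$, \eqref{eq:g1} gives $G(r)=\kappa^{-1}\bb E\|\Ph\bs u\|_1$ and $\Gamma(r)=2\kappa^{-1}\bb E[\|\Ph\bs u\|_1g_1g_2^*]$. By symmetry, $\bb E[\|\bs u\|_2\,g_1g_2^*]=0$. The RIP then yields
\begin{equation}\label{eq:GG}
|G(r)-M(r)|\le\delta M(r),\qquad|\Gamma(r)|\le\frac{2\delta}\kappa\bb E\big[(|g_1|+r|g_2|)|g_1g_2|\big]=2\delta(1+r).
\end{equation}

The ratio $\Gamma(r)/r$ is a smoothed version of $\scp{\bs b}{\bs z}$, and we cancel its leading bias by Richardson extrapolation. For a given $i$, write $\alpha=|a_i|$, $\beta=t|b_i|$, $A=\sqrt{\alpha^2+\beta^2}$ and $B=\sqrt{\alpha^2+4\beta^2}$. By concavity of the square root, $W:=4A-B-3\alpha\ge0$. Since $4A^2-B^2=3\alpha^2$, we have $(\alpha+A+B)W=3AB-4\alpha B+\alpha A$. Using $B\ge2\beta$ and $\alpha/2+\beta\le\frac{\sqrt5}2A$, we get
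\[
0\le\beta\Big(1-\frac{4\alpha}{3A}+\frac\alpha{3B}\Big)=\frac{\beta(\alpha+A+B)}{3AB}\,W\le\frac13\Big(\frac12+\frac{\alpha/2+\beta}A\Big)W\le\frac59W .
\]
As $a_i^*=\alpha z_i^*$, summing over $i$ gives
\[
\big|t\scp{\bs b}{\bs z}-\tfrac43\Gamma(t)+\tfrac16\Gamma(2t)\big|\le\tfrac59\big(4G(t)-G(2t)-3G(0)\big).
\]
Now $4M(t)-M(2t)-3M(0)=\frac{4t^3}{(1+t)(1+2t)}\le4\delta$. By~\eqref{eq:GG}, the last bracket is therefore at most $4\delta+\delta(8+8t^2)\le12.02\,\delta$. We conclude that
\[
t|\scp{\bs b}{\bs z}|\le\big(\tfrac83\cdot1.05+\tfrac13\cdot1.1+\tfrac59\cdot12.02\big)\delta\le9.9\,\delta .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:pbp}
Let $\Ph$ have the RIP$(2s,\delta)$. For every $\bs x_0\in\cl U_s$ observed through~\eqref{eq:model} with $\bs e=\bs0$, the estimate~\eqref{eq:pbp} satisfies
\[
\|\bs x_0-\hat{\bs x}\|_2\le2\min\{\sqrt{5\delta},\,10\,\delta^{2/3}\}+2(1+\delta)\tau .
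\]
\end{theorem}
\begin{proof}
We argue as in~\cite[Thm.~2]{FDVJ}. Let $\cl S$ be the union of the supports of $\bs x_0$ and $\hat{\bs x}$. Since $\hat{\bs x}$ is a best $s$-term approximation of $(\Ph^H\bs z)_{\cl S}$, we have $\|\bs x_0-\hat{\bs x}\|_2\le2\|\bs x_0-(\Ph^H\bs z)_{\cl S}\|_2$. With $\bs z_0=\sg(\Ph\bs x_0)$, duality gives $\|(\Ph^H(\bs z-\bs z_0))_{\cl S}\|_2\le(1+\delta)\tau$. Lemma~\ref{lem:bp}, applied to $\bs z_0$, completes the proof.
\end{proof}

\section{The threshold for perfect recovery}\label{sec:thr}
If two distinct unit signals have the same phases $\bs z$, then $\operatorname{diag}(\bs z^*)\Ph$ is real-valued on their real span. We show that this forces a definite distortion on their complex span. Define the margin
\[
\mu:=\tfrac\pi2(1-\delta)-\sqrt2(1+\delta)=\big(\tfrac\pi2+\sqrt2\big)(\ds-\delta),
\]
and recall the classical identity
\begin{equation}\label{eq:avg}
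\frac12\int_0^\pi|\alpha\cos\theta+\beta\sin\theta|\,d\theta=|\alpha+\im\beta|,\qquad\alpha,\beta\in\bb R .
\end{equation}

\begin{lemma}\label{lem:key}
Let $\Ph$ have the RIP$(k,\delta)$ and let $\bs z\in\bb T^m$. Let $\bs p,\bs q$ be unit vectors supported in a common set of size at most $k$, with $\Re\scp{\bs p}{\bs q}=0$. Then $\bs u_\theta:=\bs p\cos\theta+\bs q\sin\theta$ satisfies
\[
\frac12\int_0^\pi\|\Ph\bs u_\theta\|_1\,d\theta\le\sqrt2(1+\delta)+L(\bs p)+L(\bs q).
\]
In particular, $L(\bs p)+L(\bs q)\ge\mu$.
\end{lemma}
\begin{proof}
Let $\bs a=\bs z^*\odot\Ph\bs p$ and $\bs b=\bs z^*\odot\Ph\bs q$. Splitting $\bs a\cos\theta+\bs b\sin\theta$ into real and imaginary parts and using~\eqref{eq:avg}, we bound the left-hand side by $\|\Re\bs a+\im\Re\bs b\|_1+L(\bs p)+L(\bs q)$. Since $\Re\bs a+\im\Re\bs b=\frac12(\bs a+\im\bs b)+\frac12(\bs a-\im\bs b)^*$,
\[
\|\Re\bs a+\im\Re\bs b\|_1\le\tfrac12\|\Ph(\bs p+\im\bs q)\|_1+\tfrac12\|\Ph(\bs p-\im\bs q)\|_1\le\sqrt2(1+\delta).
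\]
The last step uses the RIP and $\|\bs p+\im\bs q\|_2^2+\|\bs p-\im\bs q\|_2^2=4$. Finally, $\bs u_\theta$ is a unit vector, so $\|\Ph\bs u_\theta\|_1\ge1-\delta$, which gives the second claim.
\end{proof}

This leads to the main result of the paper.

\begin{theorem}\label{thm:main}
Let $\Ph$ have the RIP$(2s,\delta)$ and let $\bs x,\bs x'\in\cl U_s$.
\begin{itemize}
\item[(i)] If $\delta<\ds$, then $\|\bs x-\bs x'\|_2\le\frac2\mu\big(\cl R(\bs x)+\cl R(\bs x')\big)$ for every $\bs z\in\bb T^m$.
\item[(ii)] If $\sg(\Ph\bs x)=\sg(\Ph\bs x')$, then $\|\bs x-\bs x'\|_2\le5(\delta-\ds)_+^{1/3}$. In particular, $\bs x=\bs x'$ when $\delta\le\ds$.
\end{itemize}
\end{theorem}
\begin{proof}
Assume $\bs x\ne\bs x'$. When also $\bs x\ne-\bs x'$, let $\bs p$ and $\bs q$ be the normalizations of $\bs x+\bs x'$ and $\bs x-\bs x'$. They satisfy the hypotheses of Lemma~\ref{lem:key}.

(i) Put $R=\cl R(\bs x)+\cl R(\bs x')$, so that $L(\bs x\pm\bs x')\le R$. If $\|\bs x-\bs x'\|_2\le\|\bs x+\bs x'\|_2$, then $\mu\le L(\bs p)+L(\bs q)\le2R/\|\bs x-\bs x'\|_2$. Otherwise $\|\bs x+\bs x'\|_2<\sqrt2$, and~\eqref{eq:basic} gives
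\[
2(1-\delta)-R\le\Lambda(\bs x+\bs x')\le\sqrt2(1+\delta).
\]
Then $R\ge\mu$, and the claim follows from $\|\bs x-\bs x'\|_2\le2$.

(ii) Let $\bs z$ be the common phase vector. Then $\Lambda(\bs x),\Lambda(\bs x')\ge1-\delta$, so $\bs x\ne-\bs x'$. Moreover, $L(\bs p)=L(\bs q)=0$. We can write $\bs x=\bs u_\phi$ and $\bs x'=\bs u_{-\phi}$ with $\phi\in(0,\pi/2)$, and
\[
\int_{-\phi}^\phi\|\Ph\bs u_\theta\|_1\,d\theta\ge\int_{-\phi}^\phi\Lambda(\bs u_\theta)\,d\theta=\Lambda(\bs x+\bs x')\tan\phi\ge2(1-\delta)\tan\phi .
\]
The function $\theta\mapsto\|\Ph\bs u_\theta\|_1$ is $\pi$-periodic and at least $1-\delta$. Lemma~\ref{lem:key} thus gives $(1-\delta)(\frac\pi2+\tan\phi-\phi)\le\sqrt2(1+\delta)$. Since $\tan\phi-\phi\ge\phi^3/3$, we obtain $(1-\delta)\phi^3\le-3\mu$. This forces $\delta>\ds$ and $\phi^3\le9(\delta-\ds)/(1-\delta)$. If $\delta\le0.4$, then $\|\bs x-\bs x'\|_2\le2\phi\le5(\delta-\ds)^{1/3}$. If $\delta>0.4$, the asserted bound exceeds $2$.
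\end{proof}

By (i), any minimizer $\hat{\bs x}$ of $\cl R$ over $\cl U_s$ lies within $4\cl R(\bs x_0)/\mu$ of $\bs x_0\in\cl U_s$. Under the assumptions of~\eqref{eq:old} with $\delta<\ds$, \eqref{eq:noise} therefore gives
\[
\|\bs x_0-\hat{\bs x}\|_2\le\frac{4(1+\delta)}\mu\,\tau\le\frac{3\tau}{2(\ds-\delta)} .
\]
This decoder is combinatorial, so we now turn to a tractable one.

\section{Bound on the error of the convex program}\label{sec:cvx}
We need two robust null space properties. In both lemmas below, $\bs z\in\bb T^m$ is arbitrary, $\bs x$ is a unit vector supported in a set $\cl S$ of size $s$, $\varepsilon:=\cl R(\bs x)$, and $\bs h\in\bb C^n$ satisfies $\Lambda(\bs h)=0$. The first one combines Lemma~\ref{lem:key} with the block decomposition of~\cite{CRT}.

\begin{lemma}\label{lem:nspa}
If $\Ph$ has the RIP$(s+k,\delta)$ with $k\ge1$ and $\delta<\ds$, and if $\varepsilon\le\mu/8$, then
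\[
\|\bs h\|_2\le\tfrac4\mu\big(L(\bs h)+k^{-1/2}\|\bs h_{\cl S^c}\|_1\big).
\]
\end{lemma}
\begin{proof}
We have $\delta<0.053$, $\mu<0.16$ and, by~\eqref{eq:basic}, $\Lambda(\bs x)\ge0.92$. Split $\cl S^c$ into consecutive blocks $\cl T_1,\cl T_2,\dots$ of size $k$ (the last may be smaller), in order of decreasing $|h_j|$. Put $\bs v=\bs h_{\cl S\cup\cl T_1}$ and $\nu=k^{-1/2}\|\bs h_{\cl S^c}\|_1$. Since $\sum_{j\ge2}\|\bs h_{\cl T_j}\|_2\le\nu$, the RIP and~\eqref{eq:basic} give
\begin{equation}\label{eq:tail}
\|\bs h-\bs v\|_2\le\nu,\qquad L(\bs v)\le L(\bs h)+1.053\,\nu,\qquad|\Lambda(\bs v)|\le1.053\,\nu .
\end{equation}
Write $\bs v=t\bs x+\bs y$ with $t\in\bb R$ and $\Re\scp{\bs x}{\bs y}=0$. Applying $\Lambda$ shows that $|t|\le1.1|\Lambda(\bs v)|+1.2\|\bs y\|_2$. By Lemma~\ref{lem:key} and $L(\bs x)\le\mu/8$,
\[
\tfrac78\mu\|\bs y\|_2\le L(\bs y)\le L(\bs v)+\tfrac\mu8|t| .
\]
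Together these give $\|\bs y\|_2\le1.4L(\bs v)/\mu+0.2|\Lambda(\bs v)|$, and then $\|\bs v\|_2\le3.1L(\bs v)/\mu+1.6|\Lambda(\bs v)|$. By~\eqref{eq:tail}, $\|\bs h\|_2\le3.1L(\bs h)/\mu+(3.3/\mu+2.7)\nu$, and $3.3+2.7\mu\le4$.
\end{proof}

The second lemma needs only the order $2s$. It builds a dual certificate by averaging back-projections, and splits $\bs h$ as Cai and Zhang do~\cite{CZ}.

\begin{lemma}\label{lem:nspb}
Let $\Ph$ have the RIP$(2s,10^{-4})$, let $\varepsilon\le10^{-5}$, and put $\nu=s^{-1/2}\|\bs h_{\cl S^c}\|_1$. Then
\[
\|\bs h_{\cl S}\|_2\le\tfrac23\big(10L(\bs h)+\nu\big),\qquad\|\bs h\|_2\le\tfrac53\big(10L(\bs h)+\nu\big).
\]
\end{lemma}
\begin{proof}
We first move the noise into the matrix by setting $\bs\Psi:=\Ph+(\bs z\odot|\Ph\bs x|-\Ph\bs x)\bs x^H$. Then $\bs\Psi\bs x=\bs z\odot|\bs\Psi\bs x|$ and $\|(\bs\Psi-\Ph)\bs u\|_1=\varepsilon|\scp{\bs u}{\bs x}|$ for all $\bs u$. Hence $\bs\Psi$ has the RIP$(2s,\delta')$ with $\delta'=1.1\cdot10^{-4}$, and $16\,\omega(\delta')\le0.38$.

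Let $\cl V=\cl S\cup\{j:|h_j|>\nu/\sqrt s\}$ and $k=2s-|\cl V|\in[0,s]$. Put $\bs v=\bs h_{\cl V}$ and $\bs w=\bs h-\bs v$. Then $\|\bs w\|_\infty\le\nu/\sqrt s$ and $\|\bs w\|_1\le k\nu/\sqrt s$, so $\|\bs w\|_2\le\nu$. It therefore suffices to prove that $\|\bs v\|_2\le\frac23(10L(\bs h)+\nu)$.

Write $\bs v=\zeta\bs x+\beta\bs y$ with $\zeta\in\bb C$, $\beta\ge0$, and $\bs y$ a unit vector supported in $\cl V$ with $\scp{\bs x}{\bs y}=0$. (If $\beta=0$, omit all terms involving $\bs y$.) Define
\[
\bs\psi:=\zeta\bs z+\frac{8\beta}\kappa\,\bb E\big[P\sg\big(\bs\Psi(g_1\bs x+g_2\bs y)\big)\big],\qquad\bs q:=\bs\Psi^H\bs\psi .
\]
With $\bs a=\bs\Psi\bs x$ and $\bs b=\bs\Psi\bs y$, Lemma~\ref{lem:gauss} gives
\[
\psi_i=z_i\Big(\zeta+8\im\beta\,\frac{|a_i|\,\Im(a_i^*b_i)}{(|a_i|^2+|b_i|^2)^{3/2}}\Big),
\]
where the fraction is $0$ if $a_i=b_i=0$. This fraction is real, with modulus at most $2/(3\sqrt3)$. Thus $\|\bs\psi\|_\infty\le|\zeta|+3.1\beta\le4\|\bs v\|_2$, and $\Re(z_i^*\psi_i)=\Re\zeta$ for all $i$. Since $\Lambda(\bs h)=0$, we get $\Re\scp{\Ph\bs h}{\bs\psi}\le4\|\bs v\|_2L(\bs h)$, and hence
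\begin{equation}\label{eq:up}
\Re\scp{\bs h}{\bs q}=\Re\scp{\bs\Psi\bs h}{\bs\psi}\le4\|\bs v\|_2\big(L(\bs h)+\varepsilon\|\bs v\|_2\big).
\end{equation}

Let $\cl T$ index the $k$ largest entries of $\bs q$ outside $\cl V$ (all of them if there are fewer). The bounds on $\bs w$ give $|\scp{\bs w}{\bs q}|\le\nu s^{-1/2}\|\bs q_{\cl T}\|_1\le\nu\|\bs q_{\cl T}\|_2$. By~\eqref{eq:g2},
\[
\bs v=\zeta\bs x+\frac{8\beta}\kappa\bb E\Big[P\,\frac{g_1\bs x+g_2\bs y}\rho\Big].
\]
Apply Lemma~\ref{lem:bp} to $\bs\Psi$ on $\cl V\cup\cl T$, for $\bs x$ and for each unit vector $(g_1\bs x+g_2\bs y)/\rho$. As $\bb E|P|\le\sqrt3$,
\[
\|\bs q_{\cl V\cup\cl T}-\bs v\|_2\le\omega(\delta')\big(|\zeta|+8\sqrt3\,\beta/\kappa\big)\le16\,\omega(\delta')\|\bs v\|_2\le0.38\|\bs v\|_2 .
\]
Hence $\Re\scp{\bs h}{\bs q}\ge0.62\|\bs v\|_2^2-0.38\,\nu\|\bs v\|_2$. Comparing with~\eqref{eq:up} yields $0.6\|\bs v\|_2\le4L(\bs h)+0.4\,\nu$, as required.
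\end{proof}

\begin{theorem}\label{thm:cvx}
Assume one of the following.
\begin{itemize}
\item[(a)] $\Ph$ has the RIP$(s+k,\delta)$ with $\delta<\ds$ and $k\ge64s/\mu^2$. Set $\lambda=k^{-1/2}$ and $K=32/\mu$.
\item[(b)] $\Ph$ has the RIP$(2s,\delta)$ with $\delta\le10^{-4}$. Set $\lambda=1/(10\sqrt s)$ and $K=2\cdot10^5$.
\end{itemize}
Then, for all $\bs z\in\bb T^m$ and all $\bs x\in\cl U_s$, every output of~\eqref{eq:cp} satisfies $\|\bs x-\hat{\bs x}\|_2\le K\,\cl R(\bs x)$. In particular, $\hat{\bs x}=\bs x$ if $\bs z=\sg(\Ph\bs x)$.
\end{theorem}
\begin{proof}
Let $\varepsilon=\cl R(\bs x)$. The claim is trivial if $K\varepsilon\ge2$, so we may assume that $\varepsilon\le\mu/8$ in case (a) and $\varepsilon\le10^{-5}$ in case (b). Then $\Lambda(\bs x)>0$, the vector $\bs x^\star=\bs x/\Lambda(\bs x)$ is feasible, and $\bs h=\tilde{\bs x}-\bs x^\star$ satisfies $\Lambda(\bs h)=0$. Let $\cl S$ be a set of size $s$ containing the support of $\bs x$. The optimality of $\tilde{\bs x}$ and the triangle inequality give
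\[
J:=L(\bs h)+\lambda\|\bs h_{\cl S^c}\|_1\le2L(\bs x^\star)+\lambda\sqrt s\,\|\bs h_{\cl S}\|_2 .
\]
In case (a), $\lambda\sqrt s\le\mu/8$ and Lemma~\ref{lem:nspa} gives $\|\bs h\|_2\le4J/\mu$. So $J\le4L(\bs x^\star)$ and $\|\bs h\|_2\le16L(\bs x^\star)/\mu$. In case (b), Lemma~\ref{lem:nspb} gives $\lambda\sqrt s\|\bs h_{\cl S}\|_2\le\frac23J$ and $\|\bs h\|_2\le\frac{50}3J$. So $J\le6L(\bs x^\star)$ and $\|\bs h\|_2\le100L(\bs x^\star)$. In both cases we conclude from $\|\bs x-\hat{\bs x}\|_2\le2\|\bs h\|_2/\|\bs x^\star\|_2$ and $L(\bs x^\star)\le\varepsilon\|\bs x^\star\|_2$.
\end{proof}

Since $\bs z$ is arbitrary in this theorem, instance optimality follows by treating the tail of the signal as noise.

\begin{corollary}\label{cor:io}
Under (a) or (b), let $r=\lfloor s/2\rfloor$. For every unit $\bs x_0\in\bb C^n$ observed through~\eqref{eq:model}, the output of~\eqref{eq:cp} satisfies
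\[
\|\bs x_0-\hat{\bs x}\|_2\le6K\big(\tau+\|\bs e\|_1+\sigma\big),\qquad\sigma:=r^{-1/2}\|\bs x_0-{\sf H}_r(\bs x_0)\|_1 .
\]
\end{corollary}
\begin{proof}
We may assume $\sigma\le1/2$. Cutting $\bs w=\bs x_0-{\sf H}_s(\bs x_0)$ into ordered blocks of size $r$ gives $\|\bs w\|_2\le\sigma$ and $\|\Ph\bs w\|_1\le(1+\delta)\sigma$. Thus $\|{\sf H}_s(\bs x_0)\|_2\ge1/2$, and the normalization $\bs x$ of ${\sf H}_s(\bs x_0)$ satisfies $\|\bs x-\bs x_0\|_2\le2\sigma$. Applying~\eqref{eq:noise} to ${\sf H}_s(\bs x_0)$ with additive noise $\Ph\bs w+\bs e$ gives $\cl R(\bs x)\le2\tau+4\|\bs e\|_1+5\sigma$. The claim follows from Theorem~\ref{thm:cvx} and $K\ge2$.
\end{proof}

\section{Complex matrices with the $(\ell_1,\ell_2)$-RIP}\label{sec:mat}
By~\cite[Thm.~6]{FDVJ}, a suitably scaled complex Gaussian matrix has the RIP$(k,\delta)$ with probability at least $1-\eta$ once $m\ge C\delta^{-2}[k\log(en/(k\delta))+\log(2/\eta)]$. Corollary~\ref{cor:io} therefore recovers the sample complexity $O(s\log(en/s))$ of~\cite{CNS} as a special case. More generally, every real construction yields a complex one.

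\begin{lemma}\label{lem:real}
Let $\bs B=[\bs B_1,\bs B_2]\in\bb R^{m\times2n}$ satisfy the RIP$(2k,\delta)$ inequality for real vectors. Then $\Ph=\frac2\pi(\bs B_1-\im\bs B_2)$ has the RIP$(k,\delta)$.
\end{lemma}
\begin{proof}
Let $\bs u$ be $k$-sparse and let $\bs v_\theta\in\bb R^{2n}$ stack the real and imaginary parts of $e^{\im\theta}\bs u$. This vector is $2k$-sparse with norm $\|\bs u\|_2$, and $\Re(e^{\im\theta}\Ph\bs u)=\frac2\pi\bs B\bs v_\theta$. By~\eqref{eq:avg}, $\|\Ph\bs u\|_1=\frac1\pi\int_0^\pi\|\bs B\bs v_\theta\|_1d\theta$.
\end{proof}

For instance, fix $\eta>0$. DeVore~\cite{DeV} constructs an explicit real matrix with $N$ columns and $d=O(k^2\log^2N)$ rows that preserves the $\ell_2$-norm of $k$-sparse vectors up to a factor $1\pm\eta$. Indyk~\cite{Ind} constructs an explicit linear embedding of $\ell_2^d$ into $\ell_1^{d^{1+o(1)}}$ with distortion $1+\eta$. Applying Lemma~\ref{lem:real} to their composition gives deterministic matrices with $m=(s\log n)^{2+o(1)}$ rows for which Corollary~\ref{cor:io} holds.

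\section{Tightness of the bounds}\label{sec:tight}
We assess the tightness of our results through matching examples. These satisfy the RIP on all of $\bb C^n$, so raising the order of the RIP does not remove them.

\begin{theorem}\label{thm:low}
Let $2\le s\le n$. In each case below, some matrix $\Ph$ with the RIP$(n,\delta)$ has the stated property.
\begin{itemize}
\item[(i)] For $\delta\in(0,1)$: the noiseless \eqref{eq:pbp} estimate of $\bs x_0=(1,0,\dots,0)$ satisfies $\min_{\zeta\in\bb C}\|\bs x_0-\zeta\hat{\bs x}\|_2\ge\frac13\delta^{2/3}$.
\item[(ii)] For $\delta\in(\ds,1)$: two vectors of $\cl U_2$ at distance at least $c(\delta-\ds)^{1/3}$ have the same phases.
\item[(iii)] For $\delta\in(\ds/2,\ds)$: Theorem~\ref{thm:main}(i) fails if $2/\mu$ is replaced by a number smaller than $\ds/(8(\ds-\delta))$.
\end{itemize}
\end{theorem}
\begin{proof}
Given an integrable random vector $\bs\varphi\in\bb C^n$, let $N(\bs u)=\bb E|\sum_j\varphi_ju_j|$. We say that $\Ph$ is sampled from $\bs\varphi$ if its rows are $m$ independent copies of $\bs\varphi/m$. Almost surely, $\|\Ph\bs u\|_1\to N(\bs u)$ uniformly on the unit sphere as $m\to\infty$. Indeed, the strong law of large numbers gives convergence on a countable dense set, and also bounds the Lipschitz constants. So $\Ph$ has the RIP$(n,\delta)$ for large $m$ whenever $|N-1|<\delta$ on the sphere.

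(i) Let $r=(\delta/2)^{1/3}$. Put $\tilde g_1=|g_1|\sg(g_2)$ if $|g_1|\le r$, and $\tilde g_1=g_1$ otherwise. Sample $\Ph$ from $\bs\varphi=\kappa^{-1}(\tilde g_1,g_2,\dots,g_n)$. On the unit sphere,
\[
|N-1|\le\frac{\bb E|\tilde g_1-g_1|}\kappa\le\frac2\kappa\int_0^r2v^2e^{-v^2}dv\le\frac{4r^3}{3\kappa}<\delta .
\]
Almost surely, $\Ph^H\sg(\Ph\bs x_0)$ converges to $\bb E[\bs\varphi^*\sg(\tilde g_1)]=(1,p,0,\dots,0)$, where $p=\bb P(|g_1|\le r)=1-e^{-r^2}$. Since $s\ge2$, $\hat{\bs x}$ has the same limit. The distance from $\bs x_0$ to the line spanned by this limit is $p/\sqrt{1+p^2}$. It exceeds $\frac13\delta^{2/3}$, because $0.43\,\delta^{2/3}\le r^2-r^4/2\le p\le1/2$.

(ii) Let $\gamma_1,\gamma_2$ be real standard Gaussian variables, independent of each other and of the $g_j$. For $t\in[0,1]$, let $N_t$ be the function $N$ associated with
\[
\bs\varphi^t=\big(\sg(\gamma_1)\max\{|\gamma_1|,t|\gamma_2|\},\ \gamma_2,\ g_3,\dots,g_n\big).
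\]
Fix a unit vector $\bs u$. The variable $Z=\sum_j\varphi^0_ju_j$ is a centered Gaussian vector of the plane with $\bb E|Z|^2=1$ and $\bb EZ^2=u_1^2+u_2^2$. Its covariance has eigenvalues $(1\pm|u_1^2+u_2^2|)/2$, so
\[
N_0(\bs u)=\chi(|u_1^2+u_2^2|),\qquad\chi(v):=\bb E\sqrt{\tfrac{1+v}2\gamma_1^2+\tfrac{1-v}2\gamma_2^2}.
\]
The function $\chi$ is even and strictly concave on $[-1,1]$. It thus decreases strictly from $\chi(0)=\sqrt\pi/2$ to $\chi(1)=\sqrt{2/\pi}$. Note that $\chi(0)/\chi(1)=(1+\ds)/(1-\ds)$.

We claim that
\begin{equation}\label{eq:claim}
\chi(1)\le N_t(\bs u)\le\chi(0)+Ct^3\qquad\text{whenever }t^2\le\chi(0)-\chi(1/2).
\end{equation}
Let $w=\gamma_2u_2+\sum_{j\ge3}g_ju_j$ and $f(v)=\frac12(|w+vu_1|+|w-vu_1|)$. Averaging over the sign of $\gamma_1$ gives $N_t(\bs u)=\bb Ef(\max\{|\gamma_1|,t|\gamma_2|\})$. The function $f$ is even and convex, hence nondecreasing for $v\ge0$, and
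\[
|w|\le f(v)\le\sqrt{|w|^2+v^2}\le|w|+\min\{v,v^2/|w|\}.
\]
Since $\bb P(|\gamma_1|<v)\le v$, it follows that
\[
0\le N_t(\bs u)-N_0(\bs u)\le\min\big\{t^2,\ t^3\,\bb E[|\gamma_2|^3/|w|]\big\}.
\]
This proves the lower bound in~\eqref{eq:claim}. If $|u_1|^2\ge3/4$, then $N_0(\bs u)\le\chi(1/2)$ and the upper bound follows as well.

Otherwise, $(\gamma_2,w)$ has the law of $(\gamma_2,\gamma_2u_2+bg)$, where $b\ge0$ and $|u_2|+b\ge1/2$. For $a\in\bb C$ with $(a,b)\ne(0,0)$, we have $\bb E|a+bg|^{-1}\le C/(|a|+b)$. This is clear if $b=0$. If $b>0$, the inequality $|a|+b\le|a+bg|+b(1+|g|)$ gives
\[
(|a|+b)\,\bb E\frac1{|a+bg|}\le1+\bb E\frac{1+|g|}{|g+a/b|}\le C,
\]
because $(1+|\zeta|)e^{-|\zeta|^2}$ is bounded and integrable on $\bb C$, while $1/|\zeta|$ is integrable on the unit disc. Conditioning on $\gamma_2$, we obtain $\bb E[|\gamma_2|^3/|w|]\le C\,\bb E[|\gamma_2|^3/\min\{1,|\gamma_2|\}]$, a finite absolute constant. This proves~\eqref{eq:claim}.

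Now sample $\Ph$ from $\frac{1-\ds}{\chi(1)}\bs\varphi^t$, with $t=c(\delta-\ds)^{1/3}$ and $c$ small. By~\eqref{eq:claim}, the corresponding $N$ maps the sphere into $[1-\ds,\,1+\ds+Ct^3]\subset(1-\delta,1+\delta)$. Every row has real first two entries with $|\Phi_{i1}|\ge t|\Phi_{i2}|$. Hence the normalizations of $(1,\pm t/2,0,\dots,0)$ have the same phases, and their distance is at least $t/2$.

(iii) Let $\eta=2(\ds-\delta)/\ds\in(0,1)$. Sample $\Ph_1$ from $\frac{1-\ds}{\chi(1)}\bs\varphi^0$ and $\Ph_2$ from $\kappa^{-1}(g_1,\dots,g_n)$, and let $\Ph$ stack $(1-\eta)\Ph_1$ and $\eta\Ph_2$. Since $(1-\eta)\ds<\delta$, this matrix has the RIP$(n,\delta)$ for large $m$. The first two columns of $\Ph_1$ are real, so the real unit vectors supported in $\{1,2\}$ produce finitely many phase vectors under $\Ph_1$. Choose two distinct such vectors $\bs x,\bs x'$ with the same phases under $\Ph_1$, and let $\bs z=\sg(\Ph\bs x)$. Then $\cl R(\bs x)=0$ and, as in~\eqref{eq:noise}, $\cl R(\bs x')\le2\eta\|\Ph_2(\bs x-\bs x')\|_1\le4\eta\|\bs x-\bs x'\|_2$ for large $m$.
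\end{proof}

No decoder can distinguish the two signals in (ii). Together with Theorem~\ref{thm:main}, this shows that the noiseless error of the best decoder, in the worst case over RIP$(2s,\delta)$ matrices and signals in $\cl U_s$, has order $(\delta-\ds)_+^{1/3}$. By (i) and Theorem~\ref{thm:pbp}, the corresponding order for PBP is $\delta^{2/3}$. In particular, the decay in $m^{-1/2}$ observed in~\cite{FDVJ} for Gaussian matrices cannot be deduced from their RIP constant alone.

\section{Conclusion}
We have shown that the complex $(\ell_1,\ell_2)$-RIP guarantees perfect recovery from phase-only measurements exactly when $\delta\le(\pi-2\sqrt2)/(\pi+2\sqrt2)$. We also determined, up to absolute constants, the worst-case noiseless error of the best decoder and of PBP for every $\delta\in(0,1)$. Below the threshold, robust and instance optimal recovery is possible by convex programming, with no randomness in the sensing matrix.

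Apart from $\ds$, our numerical constants are not optimized. For example, $10\delta^{2/3}$ is smaller than $\sqrt{5\delta}$ only for $\delta<1/8000$. Our analysis of the convex program also needs either a small $\delta$ or an RIP of order larger than $2s$. Whether a polynomial-time decoder reaches $\ds$ at order exactly $2s$ remains open.

\begin{thebibliography}{99}
\bibitem{JLBB} L. Jacques, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk, ``Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{OL} A. V. Oppenheim and J. S. Lim, ``The importance of phase in signals,'' \emph{Proc. IEEE}, vol.~69, 1981.
\bibitem{Bou} P. T. Boufounos, ``Sparse signal reconstruction from phase-only measurements,'' in \emph{Proc. SampTA}, 2013.
\bibitem{FDVJ} T. Feuillen, M. E. Davies, L. Vandendorpe, and L. Jacques, ``$(\ell_1,\ell_2)$-RIP and projected back-projection reconstruction for phase-only measurements,'' arXiv:1912.02880, 2019.
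\bibitem{Fou} S. Foucart, ``Flavors of compressive sensing,'' in \emph{Approximation Theory XV: San Antonio 2016}, Springer, 2017.
\bibitem{JF} L. Jacques and T. Feuillen, ``The importance of phase in complex compressive sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, pp.~4150--4161, 2021.
\bibitem{CN} J. Chen and M. K. Ng, ``Uniform exact reconstruction of sparse signals and low-rank matrices from phase-only measurements,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023, arXiv:2209.12824.
\bibitem{CNS} J. Chen, M. K. Ng, and J. Scarlett, ``Robust instance optimal phase-only compressed sensing,'' arXiv:2408.06275, version of April 2026.
\bibitem{CLM} J. Chen, L. Lai, and A. Maleki, ``Phase transitions in phase-only compressed sensing,'' arXiv:2501.11905, 2025.
\bibitem{CN2} J. Chen and M. K. Ng, ``Signal reconstruction from phase-only measurements: Uniqueness condition, minimal measurement number and beyond,'' arXiv:2109.04365, 2021.
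\bibitem{CRT} E. J. Cand\`es, J. K. Romberg, and T. Tao, ``Stable signal recovery from incomplete and inaccurate measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~59, pp.~1207--1223, 2006.
\bibitem{CZ} T. T. Cai and A. Zhang, ``Sparse representation of a polytope and recovery of sparse signals and low-rank matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{DeV} R. A. DeVore, ``Deterministic constructions of compressed sensing matrices,'' \emph{J. Complexity}, vol.~23, 2007.
\bibitem{Ind} P. Indyk, ``Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$,'' in \emph{Proc. ACM STOC}, 2007.
\end{thebibliography}
\end{document}
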